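# Efficient estimation of the quantile density at a point from many samples with unknown locations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider \(N\) independent samples of size \(n\) from populations that differ only by unknown shifts. Suppose the common density is bounded below and has \(r\) bounded derivatives near its \(p\)th quantile. The minimax root mean square error for its reciprocal at that quantile is shown to be of order
\[
\max\{(Nn)^{-r/(2r+1)},\ (n\lambda)^{-r/2},\ n^{-r}\},\qquad \lambda=\log(e+Nn^{1/2-r}),
\]
for all \(n\) and \(N\). When \(Nn^{1/2-r}\to\infty\) and \(\log N=o(n)\), the exact local minimax constant is found at every density whose logarithm is analytic, with bounded second derivative, in a strip. It involves the Favard constant and the Fisher information. A two stage estimator attains it, and no average of a within-sample statistic does. At the same densities we find the exact local asymptotics of the least bias attainable from one sample under a variance bound \(V\), when \(V\sqrt n\to\infty\) and \(\log(V\sqrt n)=o(n)\).

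*AMS 2020 Subject Classification:* 62G05, 62G20, 62G30, 62C20.

*Keywords:* quantile density function, incidental parameters, exact minimax constant, bias–variance trade-off, Favard constant, spacings.

## 1. Introduction

The density quantile function \(f(F^{-1}(p))\) of Parzen (1979) describes a distribution without reference to its location. Babu (1986) estimated its reciprocal by a linear combination of order statistics. His estimator attains the rate of Stone (1980) and needs no preliminary estimate of \(f\) or its derivatives. For other one sample estimators see Falk (1986), Jones (1992) and Jacobsen and Neumeyer (2026).

Freedom from location matters most when many samples share an error law and each has its own unknown location. This is the setting of Neyman and Scott (1948), with the error law left nonparametric. Averaging over samples reduces the variance of an estimator but leaves its bias unchanged. We therefore ask how small the bias of a quantile density estimator can be, and whether anything does better than averaging.

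Theorem 1 gives the minimax rate for all \(n\) and \(N\), when \(f\) has \(r\) bounded derivatives near the quantile. The rate for known locations survives if and only if \(N=O(n^{r-1/2})\). Beyond this point further samples help only logarithmically, and once \(\log N\) reaches the order \(n\) they no longer improve the rate. An average of linear combinations of spacings is rate optimal throughout.

Theorem 2 gives the exact local constant in the logarithmic range. Theorem 3 gives the exact least bias from one sample, and shows that averaging cannot attain the constant of Theorem 2. These two results are local at an analytic reference density, on which their estimators may depend. The order \(r\) is taken as known.

The form of the estimator is explained as follows. For a polynomial \(P\) of degree at most \(n\), the quantity \(P(F(x)-p)\) has an unbiased estimator. Over corresponding intervals,
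\[
\int P(F(x)-p)\,dx=\int \frac{P(y-p)}{f(F^{-1}(y))}\,dy ,
\]
and the right side does not involve the location. We take \(P\) close to a weight function of width \(1/\Omega\). This inflates the usual variance by a factor of about \(\exp(\Omega^2p(1-p)/n)\). To reduce the exponent we replace \(F\) by the mean of an efficient location score, which requires a preliminary stage. For the lower bound we add a small, rapid oscillation to the density. A change of contour shows that the unknown location conceals its sign.

Error densities have been estimated from a fixed number of replicates by Horowitz and Markatou (1996) and Li and Vuong (1998), under conditions that keep the characteristic function away from zero. No such condition is made here. Bigot, Gadat, Klein and Marteau (2013) obtain minimax rates for randomly shifted Poisson processes with a known shift law.

Several of our tools have precedents. The scale \((n\log N)^{-1/2}\) occurs for binomial mixtures in Vinayak, Kong, Valiant and Kakade (2019); see Lee and Kennedy (2026) for smooth mixing densities. Unbiased estimation of an approximating polynomial goes back at least to Lepski, Nemirovski and Spokoiny (1999). Exact constants with dominating bias appear in deconvolution (Butucea and Tsybakov, 2008). Lower bounds on the bias–variance trade-off in white noise are due to Low (1995) and Derumigny and Schmidt-Hieber (2023), and we use the chi-square inequality as the latter do. Our example for the bound \(n^{-r}\) is a quantitative version of the classical failure of identification when a characteristic function has gaps (see Kagan, Linnik and Rao, 1973).

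## 2. Preliminaries

Fix \(0<p<1\) and an integer \(r\ge1\). We observe
\[
X_{ij}=\mu_i+e_{ij},\qquad 1\le i\le N,\quad 1\le j\le n,
\]
where the \(\mu_i\) are unknown real numbers. The \(e_{ij}\) are independent copies of a variable \(X\) with distribution function \(F\) and density \(f\). Put \(\xi=F^{-1}(p)\) and \(\theta=\theta(f)=1/f(\xi)\). For a class \(\mathcal C\) of densities let
\[
R(\mathcal C)=\inf_T\ \sup_{f\in\mathcal C}\ \sup_{\mu_1,\dots,\mu_N}\{E(T/\theta-1)^2\}^{1/2},
\]
the infimum being over all estimators. Put
\[
\zeta=Nn^{1/2-r},\qquad \lambda=\log(e+\zeta).
\]
We write \(x\ll y\) for \(|x|\le Cy\), and \(x\asymp y\) for \(x\ll y\ll x\). A bound on an \(r\)th derivative means the corresponding Lipschitz bound on the \((r-1)\)th.

Let \(\mathcal G_A\) consist of the densities with \(f\ge1/A\) and \(|f^{(j)}|\le A\), \(0\le j\le r\), on \([\xi-1/A,\xi+1/A]\). Nothing is assumed outside this interval.

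Call a density \(f_0=e^{\ell}\) *regular* if \(\ell\) extends holomorphically to a strip around the real axis, with \(\ell''\) bounded there. The normal, logistic, Cauchy and Student densities are regular. With \(\xi_0\) its \(p\)th quantile, put
\[
I=\int \ell'^2f_0=-\int\ell''f_0,\qquad J=\frac{f_0(\xi_0)^2}{p(1-p)} .
\]
Since \(f_0(\xi_0)=\int(1_{\{x\le\xi_0\}}-p)\ell'f_0\) and \(\ell'\) is continuous, the Cauchy–Schwarz inequality gives \(J<I\). For fixed \(L>0\) let
\[
\mathcal F_\delta=\{\text{densities } f=f_0e^{g}:\ |g|\le\delta,\ |g^{(r)}|\le L\}.
\]
By the Landau–Kolmogorov inequality, \(\sup|g^{(j)}|\ll\delta^{1-j/r}\) for \(j<r\). In particular \(\mathcal F_1\subset\mathcal G_A\) for large \(A\).

The Favard constant is
\[
K_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}},
\]
so that \(K_1=\pi/2\) and \(K_2=\pi^2/8\). It is the maximum of the Euler spline, the \(r\)-fold periodic primitive of \(\operatorname{sign}\sin x\) with mean zero.

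Let \(0<\varepsilon\le1/8\). The Lemma at the end of the paper provides a real Schwartz function \(h\), with Fourier transform supported in \([-1,1]\), and an integrable function \(\kappa\), such that
\[
b(0)-\int hb=\int\kappa\, b^{(r)},\qquad \int|\kappa|\le(1+\varepsilon)K_r, \tag{1}
\]
for every \(b\) with bounded \(r\)th derivative. Put \(h_\Omega(y)=\Omega h(\Omega y)\). Fourier inversion and Plancherel's identity give, uniformly in \(k\ge0\) and real \(y\),
\[
h_\Omega^{(k)}(y)\ll\Omega^{k+1},\qquad y\,h_\Omega^{(k)}(y)\ll(k+1)\Omega^{k},\qquad \|h_\Omega^{(k)}\|_2\ll\Omega^{k+1/2}. \tag{2}
\]

We now define the statistics computed from one sample. Let \(\nu=\lfloor\varepsilon n\rfloor\), \(m=n-3\nu\) and \((m)_k=m!/(m-k)!\). Divide the sample into three parts:

- \(\nu\) observations, whose sample \(p\)th quantile is called \(\hat\xi\);
- \(\nu\) pairs \((X_j',X_j'')\);
- the remaining observations \(X_1,\dots,X_m\).

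Let \(\Psi\) be either the indicator of \([0,\infty)\) or a function in \(C_c^\infty\). For a real number \(u\) put
\[
U(x)=\sum_{k=0}^{\nu}\frac{h_\Omega^{(k)}(0)}{(m)_k}\sum_{S\subset\{1,\dots,m\},\,|S|=k}\ \prod_{j\in S}\bigl(\Psi(x-X_j)-u\bigr).
\]
For \(\eta>0\) and \(\Phi\in C_c^\infty\) define
\[
D=\int_{\hat\xi-\eta}^{\hat\xi+\eta}U(x)\,dx,\qquad
D_\Phi=\frac1\nu\sum_{j=1}^\nu U(X_j')\,\Phi(X_j'-X_j'')\,1_{\{|X_j'-\hat\xi|\le\eta\}} .
\]
Both are translation invariant, so their laws do not depend on the \(\mu_i\). When \(\Psi\) is the indicator, \(U(x)\) depends only on the number of \(X_j\le x\). Then \(D\) is a linear combination of the spacings of the \(X_j\), Winsorized at \(\hat\xi\pm\eta\).

Put \(G(x)=E\Psi(x-X)\). Let \(a=1\) in the case of \(D\), and \(a(x)=f(x)E\Phi(x-X)\) in the case of \(D_\Phi\). We use these statistics under the following condition, with bounds uniform over the class considered.

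**(H)** On \(\Delta=[\xi-2\eta,\xi+2\eta]\) the functions \(f,G',a\) are bounded and Lipschitz, \(f\) and \(G'\) are bounded below by a positive constant, and \(\operatorname{Var}\Psi(x-X)\le v\). Further, \(u\in G([\xi-\eta/4,\xi+\eta/4])\).

Each statistic then estimates \(b(u)\), where \(b=(a/G')\circ G^{-1}\) on \(G(\Delta)\).

## 3. Results

**Theorem 1.** *Let \(A\) be sufficiently large, depending on \(p\) and \(r\). For all \(n,N\ge1\),*
\[
R(\mathcal G_A)\asymp\max\{(Nn)^{-r/(2r+1)},\ (n\lambda)^{-r/2},\ n^{-r}\},
\]
*with constants depending only on \(p,r,A\). For large \(n\) the rate is attained by the average of \(D\) over the samples, with \(\Psi\) the indicator and \(u=p\).*

**Theorem 2.** *Let \(f_0\) be regular. Let \(n\to\infty\), \(Nn^{1/2-r}\to\infty\) and \(\log N=o(n)\). Then*
\[
\liminf\,(In\lambda)^{r/2}R(\mathcal F_\delta)\ge K_rL\quad\text{for every }\delta>0,
\]
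*and*
\[
\lim_{\delta\to0}\limsup\,(In\lambda)^{r/2}R(\mathcal F_\delta)=K_rL .
\]

Now consider a single sample of size \(n\) from \(f\). Let \(B(V,\delta)\) be the infimum of \(\sup_{\mathcal F_\delta}|ET/\theta-1|\) over all estimators with \(\sup_{\mathcal F_\delta}\operatorname{Var}(T/\theta)\le V\).

**Theorem 3.** *Let \(f_0\) be regular. Let \(V=V_n\) be such that \(\lambda'=\log(V\sqrt n)\to\infty\) and \(\lambda'=o(n)\). Then*
\[
\liminf\,(Jn\lambda')^{r/2}B(V,\delta)\ge K_rL\quad\text{for every }\delta>0,
\]
*and*
\[
\lim_{\delta\to0}\limsup\,(Jn\lambda')^{r/2}B(V,\delta)=K_rL .
\]
*The upper bound is attained by \(D\) plus a nonrandom constant.*

**Corollary.** *If the infimum defining \(R\) is restricted to averages \(N^{-1}\sum_iT(X_{i1},\dots,X_{in})\), then Theorem 2 holds with \(J\) in place of \(I\).*

**Remark.** Averaging thus multiplies the local minimax mean square error by \((I/J)^r>1\). At the median of a normal density this factor is \((\pi/2)^r\). Theorem 3 also separates quantile density estimation from density estimation. A kernel estimator of \(f\) at a fixed point, with window \(1/n\), has bounded variance and bias \(O(n^{-r})\). For \(\theta\), bounded variance forces a bias of order \((n\log n)^{-r/2}\).

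The proofs rest on six estimates. In P1–P3 we assume that (H) holds, that the shift is zero, that \(n\) is large, and that \(n^{1/(2r+1)}\le\Omega\le c_0n\) for a small constant \(c_0\). The letter \(M\) denotes an arbitrary fixed exponent.

**P1.** *Let \(d_j(x)=\Psi(x-X_j)-G(x)\). Uniformly in \(x\) and in the data,*
\[
U(x)=\sum_{k=0}^\nu\frac{h_\Omega^{(k)}(G(x)-u)}{(m)_k}\sum_{|S|=k}\prod_{j\in S}d_j(x)+O(e^{-n}). \tag{3}
\]

Let \(P\) be the Taylor polynomial of \(h_\Omega\) at zero, of degree \(\nu\). As a function of the variables \(z_j=\Psi(x-X_j)-u\), the statistic \(U\) is symmetric and affine in each. It equals \(P(z)\) when all \(z_j=z\). Its mixed derivative in \(k\) distinct variables at such a point is therefore \(P^{(k)}(z)/(m)_k\). Expansion about \(z=G(x)-u\) gives (3) exactly, with \(P\) in place of \(h_\Omega\).

Put \(C_1=2\sup|\Psi|+1\). By (2), \(P-h_\Omega\ll\Omega(eC_1\Omega/\nu)^\nu\) on the complex disc of radius \(C_1\). By Cauchy's estimates, replacing \(P\) by \(h_\Omega\) changes the sum by \(O(\nu\Omega(eC_1^2\Omega/\nu)^\nu)\). This is \(O(e^{-n})\) if \(c_0\) is small.

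**P2.** *Put*
\[
\bar b=\int_{G(\Delta)}h_\Omega(y-u)b(y)\,dy,\qquad t=\frac{\Omega^2v}{(1-4\varepsilon)n}.
\]
*Then*
\[
ED-\bar b\ll\Omega^{-M},\qquad \operatorname{Var}D\ll\frac{\Omega}{n}(1+t)e^{t}. \tag{4}
\]
*The same bounds hold for \(D_\Phi\).*

We may ignore the remainder in (3). The products for distinct sets \(S\) are orthogonal, and \((m)_k\ge((1-4\varepsilon)n)^k\) for \(k\le\nu\). Hence, by (2),
\[
\sup_xEU(x)^2\ll\Omega^2e^{C\Omega^2/n},\qquad \int_\Delta EU(x)^2\,dx\ll\Omega e^t. \tag{5}
\]
By Hoeffding's inequality the event \(|\hat\xi-\xi|>\eta/2\) has probability \(O(e^{-cn})\). It is independent of \(U\) and of the pairs. For small \(c_0\), (5) shows that its contribution to the first two moments is exponentially small.

Now condition on a value of \(\hat\xi\) with \(|\hat\xi-\xi|\le\eta/2\). The range of integration lies in \(\Delta\), and at its ends \(|G-u|\) is bounded away from zero. Since \(h\) decreases rapidly, the conditional mean of either statistic is \(\bar b+O(\Omega^{-M})\).

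Given also \(X_1,\dots,X_m\), the statistic \(D_\Phi\) has mean \(\int_{\hat\xi-\eta}^{\hat\xi+\eta}Ua\). The expectation of its conditional variance is \(O(\Omega e^t/n)\), by (5). So in both cases it remains to bound the variance of this integral, which is
\[
\sum_{k=1}^\nu\frac{EY_k^2}{k!\,(m)_k},\qquad
Y_k=\int_{\hat\xi-\eta}^{\hat\xi+\eta}\frac a{G'}\,d_1\cdots d_k\ d\bigl[h_\Omega^{(k-1)}(G-u)\bigr].
\]
Integrate by parts and use (2). The boundary terms have root mean square \(O(k\Omega^{k-1}v^{k/2})\). The absolutely continuous part of the derivative of \((a/G')d_1\cdots d_k\) has root mean square \(O(kv^{(k-1)/2})\) at each point. It therefore contributes \(O(k\Omega^{k-1/2}v^{(k-1)/2})\).

If \(\Psi\) is the indicator, each \(X_j\) in the range also gives a jump term
\[
(a/G')(X_j)\,h_\Omega^{(k-1)}(G(X_j)-u)\prod_{l\le k,\ l\ne j}d_l(X_j).
\]
Conditioning on \(X_j\) shows that its root mean square is \(O(\Omega^{k-1/2}v^{(k-1)/2})\). Thus \(EY_k^2\ll k^2\Omega^{2k-1}v^{k-1}\). Since \(\sum_{k\ge1}k^2t^{k-1}/k!=(1+t)e^t\), (4) follows.

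**P3.** *Suppose \(b\) has \(r\) bounded derivatives and \(|b^{(r)}-\beta|\le\Lambda\) on \(G(\Delta)\), for constants \(\beta\) and \(\Lambda\). Then, for \(D\) and likewise for \(D_\Phi\),*
\[
\Bigl|ED+\beta\Omega^{-r}\!\int\kappa-b(u)\Bigr|\le(1+\varepsilon)K_r\Lambda\Omega^{-r}+O(\Omega^{-M}).
\]

Extend \(b\) to the line with \(b^{(r)}=\beta\) outside \(G(\Delta)\). Extending the integral \(\bar b\) to the line changes it by \(O(\Omega^{-M})\). Now apply (1) to \(y\mapsto b(u+y/\Omega)\).

The remaining estimates are for the lower bounds. In them \(f_0\) is regular and, after a translation, \(\xi_0=0\).

**P4.** *For all small \(\tau>0\) there are two families \(f_z(x)\), holomorphic in \(|z|<2\tau\), equal to \(f_0\) at \(z=0\), and satisfying \(\int f_z=1\). For real \(|\mu|\le\tau\), \(f_\mu\) is a density with \(p\)th quantile \(\mu\), and*
\[
\int|f_{\mu-iy}-f_\mu|^2/f_\mu\le(1+\varepsilon)\,\mathcal I\,y^2,\qquad 0\le y\le\tau. \tag{6}
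\]
*In family (a), \(f_z(x)=f_0(x-z)\) and \(\mathcal I=I\). In family (b), \(f_z=f_0(1+\gamma(z)\psi)\) and \(\mathcal I=J\). Here \(\psi\) and all its derivatives are bounded, and \(\psi,\gamma\) do not depend on \(\tau\).*

For (a), Cauchy's estimates bound \(\ell'''\) in a smaller strip. So, uniformly in \(x\),
\[
|f_0(x-iy)|^2=f_0(x)^2\exp\{-y^2\ell''(x)+O(|y|^3)\}.
\]
By Morera's theorem \(\int f_z\) is holomorphic, and hence equal to 1. The left side of (6) is then \(Iy^2+O(y^3)\).

For (b), let \(\psi(x)\) be \(\tanh(x/\sigma)\) minus its mean under \(f_0\), and put
\[
\gamma(\mu)=-\int_0^\mu f_0\Big/\int_{-\infty}^{\mu}\psi f_0 .
\]
This function is holomorphic near zero and makes \(\mu\) the \(p\)th quantile of \(f_\mu\). As \(\sigma\to0\), \(\psi\to2(p-1_{\{x<0\}})\) in \(L^2(f_0)\), so \(\gamma'(0)^2\int\psi^2f_0\to J\). Choosing first \(\sigma\) and then \(\tau\) small gives (6).

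We now perturb these families. Let \(t\) be any sequence with \(t\to\infty\) and \(t=o(n)\). Put
\[
\Omega=\{(1+2\varepsilon)\mathcal Int\}^{1/2},\qquad w=t/\Omega,\qquad \alpha=(1-\varepsilon)Lf_0(0)\Omega^{-r},\qquad W(x)=e^{-x^2/w^2}.
\]
Note that \(w\to0\). A Fejér mean of a translate of the Euler spline gives a real trigonometric polynomial \(H\), with odd harmonics only, such that \(|H^{(r)}|\le1\) and \(H(0)\ge(1-\varepsilon)K_r\). Let \(H_1\) be its primitive with mean zero. Define
\[
\rho(x,\varphi)=\alpha\{W(x)H(\varphi)+\Omega^{-1}W'(x)H_1(\varphi)\},
\]
\[
f_\mu^\pm(x)=f_\mu(x)\pm\rho(x-\mu,\Omega(x-\mu)).
\]
Then \(\rho(x,\varphi+\pi)=-\rho(x,\varphi)\). For complex \(z\) and real \(\varphi\),
\[
\rho(x-z,\Omega x+\varphi)=\frac\alpha\Omega\,\frac{\partial}{\partial x}\{W(x-z)H_1(\Omega x+\varphi)\}, \tag{7}
\]
so this function of \(x\) has integral zero.

**P5.** *Fix \(\delta>0\). Let \(\tau\) be small, \(n\) large and \(|\mu|\le\tau\). In case (a), \(f^\pm_\mu\) is the translate by \(\mu\) of \(f_0^\pm\in\mathcal F_\delta\). In case (b), \(f_\mu^\pm\in\mathcal F_\delta\). In both cases \(\theta_\mu^\pm=\theta(f_\mu^\pm)\) satisfies*
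\[
\theta^\pm_\mu=\theta(f_0)+O(|\mu|+\Omega^{-r}),\qquad
\frac{\theta_\mu^--\theta_\mu^+}{\theta_\mu^-+\theta_\mu^+}\ge(1-3\varepsilon)K_rL\Omega^{-r}. \tag{8}
\]

Put \(\tilde\rho(x)=\rho(x-\mu,\Omega(x-\mu))/f_0(x)\). The function \(1/f_0\) and its derivatives are \(O(e^{Cx^2})\), a growth that \(W\) absorbs. Each differentiation of \(W\) costs a factor \(1/w=o(\Omega)\). Hence \(\tilde\rho^{(k)}\ll\Omega^{k-r}\) for \(k\le r\), and
\[
\sup|\tilde\rho^{(r)}|\le(1-\varepsilon)Lf_0(0)/f_0(\mu)+o(1).
\]
So \(g=\log(1+\gamma(\mu)\psi\pm\tilde\rho)\) satisfies \(|g|\le O(\tau)+o(1)\) and \(|g^{(r)}|\le(1-\varepsilon)L+O(\tau)+o(1)\). This proves membership in case (b). Taking \(\mu=0\) proves it in case (a).

By (7) the perturbation changes the distribution function, and hence the \(p\)th quantile, by \(O(\Omega^{-r-1})\). The densities \(f_\mu^\pm\) are uniformly Lipschitz near \(\mu\). Therefore
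\[
1/\theta_\mu^\pm=f_\mu(\mu)\pm\alpha H(0)+O(\Omega^{-r-1}),
\]
and \(f_\mu(\mu)=f_0(0)+O(|\mu|)\). This gives (8).

Let \(\omega\) be the probability density on \([-\tau,\tau]\) proportional to \((1-\mu^2/\tau^2)^{\lceil\Omega\rceil}\). Define densities on \(\mathbb R^n\) by
\[
\bar f^\pm=\int(f_\mu^\pm)^{\otimes n}\,\omega(\mu)\,d\mu .
\]

**P6.** *In both cases,*
\[
\chi^2:=\int(\bar f^+-\bar f^-)^2/\bar f^+\le n^{1/2-r}e^{-t+o(t)}. \tag{9}
\]

Write \(\rho_{z,\varphi}\) for the function of \(x\) in (7), and put
\[
\Gamma_{z,\varphi}=(f_z+\rho_{z,\varphi})^{\otimes n}-(f_z-\rho_{z,\varphi})^{\otimes n}.
\]
This is a trigonometric polynomial in \(\varphi\) which changes sign under \(\varphi\mapsto\varphi+\pi\). So \(\Gamma_{z,\varphi}=\sum_{l\ \mathrm{odd}}\Gamma_z^{l}e^{il\varphi}\), with coefficients holomorphic in \(z\) at each point of \(\mathbb R^n\). In particular there is no constant term. Taking \(z=\mu\) and \(\varphi=-\Omega\mu\), we get
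\[
\bar f^+-\bar f^-=2\operatorname{Re}\int_{-\tau}^{\tau}\omega(\mu)\sum_{l>0}\Gamma^l_\mu e^{-il\Omega\mu}\,d\mu .
\]
Regard \(\omega\) as a polynomial. By Cauchy's theorem we may move the path to
\[
z=z(\mu)=\mu-iws,\qquad s=1-\mu^2/\tau^2,
\]
which has the same end points. On this path \(|e^{-il\Omega z}|=e^{-lts}\).

Let \(\|\cdot\|\) denote the norm of \(L^2(dx/f_\mu^+)\) or of its \(n\)th tensor power. The Cauchy–Schwarz inequality in \(\mu\), with weight \(\omega(\mu)(f_\mu^+)^{\otimes n}\), gives
\[
\chi^2\le4\int_{-\tau}^\tau\frac{|\omega(z)z'(\mu)|^2}{\omega(\mu)}\Bigl(\sum_{l>0}e^{-lts}\Bigr)^2\sup_\varphi\|\Gamma_{z,\varphi}\|^2\,d\mu . \tag{10}
\]
Here we used \(\|\Gamma_z^l\|\le\sup_\varphi\|\Gamma_{z,\varphi}\|\). We bound the three factors in turn.

First, \(z'\) is bounded and
\[
1-z^2/\tau^2=s\,(1+w^2s/\tau^2+2i\mu w/\tau^2).
\]
So \(|\omega(z)/\omega(\mu)|^2\le e^{C\Omega w^2}=e^{o(t)}\), because \(\Omega w^2=tw\).

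Second, \(\sum_{l>0}e^{-lts}\le2e^{-ts}/s\) for \(t\ge1\).

Third, \(f_\mu^+/f_\mu\to1\) uniformly, and \(|W(x-z)|\le eW(x-\mu)\). Hence
\[
n\|\rho_{z,\varphi}\|^2\ll n\alpha^2w\ll(nt)^{1/2-r}=o(1/t),
\]
and the same bound holds for \(n\|f_\mu^+-f_\mu\|^2\). By (6), \(n\|f_z-f_\mu\|^2\le ts^2\) for large \(n\). For \(-1\le\vartheta\le1\) the function \(\tilde f=f_z+\vartheta\rho_{z,\varphi}\) therefore satisfies
\[
n\|\tilde f-f_\mu^+\|^2\le ts^2+o(1).
\]
Since \(\int\tilde f=1\) and \(\int\rho_{z,\varphi}=0\), we also have
\[
\|\tilde f\|^2=1+\|\tilde f-f_\mu^+\|^2,\qquad
|\langle\rho_{z,\varphi},\tilde f\rangle|\le\|\rho_{z,\varphi}\|\,\|\tilde f-f_\mu^+\| .
\]
Consequently
\[
\Bigl\|\frac{\partial}{\partial\vartheta}\tilde f^{\otimes n}\Bigr\|^2
=n\|\rho_{z,\varphi}\|^2\|\tilde f\|^{2n-2}+n(n-1)|\langle\rho_{z,\varphi},\tilde f\rangle|^2\|\tilde f\|^{2n-4}
\ll n^{1/2-r}\,t\,e^{ts^2}.
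\]
Integration over \(\vartheta\) gives the same bound for \(\|\Gamma_{z,\varphi}\|^2\).

Insert these bounds in (10), noting that \(2s-s^2=1-\mu^4/\tau^4\). We obtain
\[
\chi^2\le n^{1/2-r}e^{-t+o(t)}\int\omega(\mu)s^{-2}e^{t\mu^4/\tau^4}d\mu .
\]
The last integral is \(\ll\Omega^{1/2}\int e^{-(\Omega-2-t)x^2}dx\ll1\), as \(t=o(\Omega)\). This proves (9).

**Proof of Theorem 2.** *Lower bound.* Use family (a) with \(t=(1+\varepsilon)\lambda\). Let the error density be \(f_0^+\) or \(f_0^-\), and draw the \(\mu_i\) independently from \(\omega\). The samples are then independent with density \(\bar f^+\) or \(\bar f^-\). By (9),
\[
N\chi^2\le\zeta e^{-(1+\varepsilon)\lambda+o(\lambda)}\to0 .
\]
So the total variation distance between the two laws of the data tends to zero. For every real \(x\),
\[
(x/\theta_0^+-1)^2+(x/\theta_0^--1)^2\ge\frac{(\theta_0^--\theta_0^+)^2}{(\theta_0^-)^2+(\theta_0^+)^2}.
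\]
By (8), \(R(\mathcal F_\delta)\ge(1-3\varepsilon-o(1))K_rL\Omega^{-r}\), where \(\Omega^2=(1+2\varepsilon)(1+\varepsilon)In\lambda\). Let \(\varepsilon\to0\).

*Upper bound.* Approximate \(\ell'/I\) in \(L^2(f_0)\) and rescale. This gives \(\Psi_*\in C_c^\infty\) such that, under \(f_0\),
\[
E\,\Psi_*(\xi_0-X)\ell'(X)=1,\qquad \operatorname{Var}\Psi_*(\xi_0-X)\le(1+\varepsilon)/I .
\]
Put \(G_*(x)=E\Psi_*(x-X)\). Under \(f_0\) the first relation says that \(G_*'(\xi_0)=1\). For small \(\delta\) and \(\eta\), the requirements of (H) on \(\Delta\) therefore hold for \(\Psi_*\), uniformly over \(\mathcal F_\delta\), with \(v=(1+2\varepsilon)/I\).

We record a consequence of (4). Suppose that \(\zeta\ge1\), \(\Omega\ll(n\lambda)^{1/2}\), and that the quantity \(t\) of P2 is at most \((1-\varepsilon)\lambda\). Then an average of \(D\) or \(D_\Phi\) over at least \(N/3\) samples has variance
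\[
\ll n^{-r}\lambda^{3/2}e^{-\varepsilon\lambda}. \tag{11}
\]
This is \(O((n\lambda)^{-r})\), and it is \(o((n\lambda)^{-r})\) when \(\lambda\to\infty\).

In the first stage, let \(\hat u\) be the average of \(D_\Phi\) over \(\lfloor N/2\rfloor\) samples. Here \(\Psi\) is the indicator, \(u=p\), \(\Phi=\Psi_*\), \(\Omega=(n\lambda)^{1/2}\), and \(h\) is the weight function for order \(r+1\). We may take \(v=1/4\), so \(t\le\lambda/2\). The function \(b=G_*\circ F^{-1}\) has \(r+1\) bounded derivatives. By (11) and P3 with order \(r+1\),
\[
E(\hat u-G_*(\xi))^2=o((n\lambda)^{-r}). \tag{12}
\]

In the second stage, average \(D_\Phi\) over the other samples, with \(\Psi=\Psi_*\), \(u=\hat u\) and \(\Phi=\Psi_*'\). Choose \(\Omega\) so that \(t=(1-\varepsilon)\lambda\). Then \(\Omega^2=(1+O(\varepsilon))In\lambda\).

Now \(a=fG_*'\), so \(b=f\circ G_*^{-1}\). By the chain rule, \(b^{(r)}\) is \(fg^{(r)}/(G_*')^r\), evaluated at \(G_*^{-1}\), plus terms that involve no \(r\)th derivative of \(g\). As \(\delta,\eta\to0\), the sum of these terms tends uniformly to a constant \(\beta\) determined by \(f_0\) and \(\Psi_*\). Hence
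\[
|b^{(r)}-\beta|\le(1+\varepsilon)Lf_0(\xi_0)
\]
for small \(\delta\) and \(\eta\). Add \(\beta\Omega^{-r}\int\kappa\) to the average, and project the result onto the interval with ends \((1\pm\varepsilon)f_0(\xi_0)\). Call the result \(\hat f\). For small \(\delta\) this interval contains \(f(\xi)\), so projection does not increase the error.

By (12), \(\hat u\) violates the last condition of (H) with probability \(o((n\lambda)^{-r})\), and then the error of \(\hat f\) is bounded. Otherwise condition on \(\hat u\), apply P3 and (11), and use \(b(\hat u)-f(\xi)\ll|\hat u-G_*(\xi)|\). Altogether, uniformly over \(\mathcal F_\delta\),
\[
\{E(\hat f-f(\xi))^2\}^{1/2}\le\bigl((1+\varepsilon)^2+o(1)\bigr)K_rLf_0(\xi_0)\Omega^{-r}.
\]
For \(T=1/\hat f\) we have \(|T/\theta-1|=|\hat f-f(\xi)|/\hat f\). Since \(\varepsilon\) is arbitrary, the theorem follows.

**Proof of Theorem 3.** *Upper bound.* Use \(D\) with \(\Psi\) the indicator and \(u=p\), so that \(b=1/(f\circ F^{-1})\). For small \(\delta\) and \(\eta\) we may take \(v=(1+\varepsilon)p(1-p)\). As above,
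\[
|b^{(r)}-\beta|\le(1+\varepsilon)Lf_0(\xi_0)^{-r-1}
\]
for a constant \(\beta\) determined by \(f_0\). Choose \(\Omega\) so that \(t=(1-\varepsilon)\lambda'\). By (4) the variance is \(O(n^{-1/2}\lambda'^{3/2}e^{(1-\varepsilon)\lambda'})=o(V)\). By P3, the relative bias of \(D+\beta\Omega^{-r}\int\kappa\) is, for large \(n\), at most
\[
(1+O(\varepsilon))K_rL\,(f_0(\xi_0)\Omega)^{-r}=(1+O(\varepsilon))K_rL\,(Jn\lambda')^{-r/2}.
\]

*Lower bound.* Use family (b) with \(t=(1+\varepsilon)\lambda'\). Let \(T\) satisfy the variance bound, and let \(B\) be its maximal relative bias. We may assume \(B\le K_rL\Omega^{-r}\). Write \(E_\pm\) for expectation under \(\bar f^\pm\). Since \(\int\mu^2\omega\ll1/\Omega\ll V\), the first part of (8) gives \(E_+(T-\theta(f_0))^2\ll V\). By the Cauchy–Schwarz inequality and (9),
\[
(E_-T-E_+T)^2\ll V\chi^2\le n^{-r}e^{-\varepsilon\lambda'+o(\lambda')}=o(\Omega^{-2r}).
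\]
On the other hand,
\[
E_-T-E_+T\ge\int\{\theta_\mu^--\theta_\mu^+-B(\theta_\mu^-+\theta_\mu^+)\}\,\omega(\mu)\,d\mu .
\]
The second part of (8) now gives \(B\ge(1-3\varepsilon-o(1))K_rL\Omega^{-r}\). Let \(\varepsilon\to0\).

**Proof of the Corollary.** For the upper bound, average the translation invariant estimator of Theorem 3 with \(V=Nn^{-r}\lambda^{-r-1}\). Then \(\lambda'\sim\lambda\) and \(V/N=o((n\lambda)^{-r})\).

For the lower bound take all \(\mu_i=0\). An average with risk \(O((n\lambda)^{-r/2})\) must have \(\operatorname{Var}(T/\theta)\le Nn^{-r}\) for large \(n\). Its bias is that of \(T\). Apply Theorem 3 with \(V=Nn^{-r}\), for which \(\lambda'=\log\zeta\sim\lambda\).

**Proof of Theorem 1.** *Upper bound.* For bounded \(n\) a constant estimator suffices. For large \(n\) average \(D\), with \(\Psi\) the indicator, \(u=p\), \(\varepsilon=1/8\), \(\eta=1/(2A)\), \(v=1/4\) and
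\[
\Omega=\min\{(Nn)^{1/(2r+1)},\ (n\lambda)^{1/2},\ c_0n\}.
\]
By P3 with \(\beta=0\), the bias is \(O(\Omega^{-r})\). If \(\zeta\le1\), then \(\Omega\le\sqrt n\), and by (4) the variance is \(O(\Omega/(Nn))=O(\Omega^{-2r})\). If \(\zeta\ge1\), then \(t\le\lambda/2\), and (11) gives the same bound.

*Lower bound.* First take all \(\mu_i=0\). Let \(f_0\) be a normal density with \(\xi_0=0\), and put \(\Omega=(Nn)^{1/(2r+1)}\). Compare \(f_0\) with \(f_0(x)+c\Omega^{-r}\phi(\Omega x)\), where \(c\) is small and \(\phi\in C_c^\infty\) is even, with \(\phi(0)=1\) and \(\int\phi=0\). The quantile is unchanged, and the chi-square distance per observation is \(O(c^2/(Nn))\). The two point argument gives
\[
R(\mathcal G_A)\gg(Nn)^{-r/(2r+1)}. \tag{13}
\]

Next let \(f_*\) be the average of \(\sin^2x/(\pi x^2)\) and its translate by 1, shifted to have \(p\)th quantile zero. This density is positive and its Fourier transform is supported in \([-2,2]\). Take \(\Omega=Cn\), with \(C\ge5\) large, and put
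\[
f_*^\pm(x)=f_*(x)(1\pm\Omega^{-r}\cos\Omega x).
\]
These are densities in \(\mathcal G_A\) for large \(A\). Integration by parts shows that their \(p\)th quantiles are \(O(\Omega^{-r-1})\). So their values of \(\theta\) differ by an amount of order \(n^{-r}\).

Draw the \(\mu_i\) independently from \(f_*\). The difference of the two densities of a sample is the integral over \(\mu\) of a product of two factors. One is \(f_*(\mu)\prod_jf_*(x_j-\mu)\), whose Fourier transform in \(\mu\) is supported in \([-2n-2,2n+2]\). The other is a trigonometric polynomial in \(\mu\) whose frequencies are odd multiples of \(\Omega>2n+2\). The integral therefore vanishes, and the two laws of the data coincide. Hence
\[
R(\mathcal G_A)\gg n^{-r}\quad\text{for every }N. \tag{14}
\]

Finally, suppose that \((n\lambda)^{r/2}R(\mathcal G_A)\to0\) along some sequence of pairs \((n,N)\). By (13) we have \(\zeta\to\infty\), and by (14) we have \(\lambda=o(n)\). Thus the hypotheses of Theorem 2 hold. Its lower bound, for a normal \(f_0\) with \(L=\delta=1\), gives a contradiction. This proves the theorem.

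It remains to construct the weight function. We use the Bohr–Favard inequality (see Hörmander, 1954): *if a bounded real function has a distributional Fourier transform vanishing on \((-1,1)\), and its \(r\)th derivative is bounded by 1 in absolute value, then the function is bounded by \(K_r\) in absolute value.*

**Lemma.** *For every \(r\ge1\) and \(\varepsilon>0\) there are a real Schwartz function \(h\), with Fourier transform supported in \([-1,1]\), and an integrable function \(\kappa\), which satisfy (1).*

**Proof.** Let \(\mathcal H\) be the space of real Schwartz functions whose Fourier transforms have compact support in \((-1,1)\). Choose \(h_0\in\mathcal H\) with transform equal to 1 near zero. It has integral 1 and all its higher moments vanish. Taylor's formula with integral remainder gives an integrable \(\kappa_0\) such that \((h_0,\kappa_0)\) satisfies the identity in (1).

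For any \(\phi\in\mathcal H\), integration by parts shows that \((h_0+(-1)^r\phi^{(r)},\ \kappa_0-\phi)\) satisfies the identity too. So it suffices to show that the \(L^1\) distance from \(\kappa_0\) to \(\mathcal H\) is at most \(K_r\).

By the Hahn–Banach theorem this distance equals \(\int\kappa_0b^{(r)}\) for some \(b\) such that \(|b^{(r)}|\le1\) and \(b^{(r)}\) annihilates \(\mathcal H\). Put
\[
\tilde b(x)=b(x)-\int h_0(y)b(x+y)\,dy=\int\kappa_0(y)b^{(r)}(x+y)\,dy .
\]
The space \(\mathcal H\) is translation invariant. Hence the second expression shows that \(\tilde b\) is bounded and annihilates \(\mathcal H\), and the first shows that \(\tilde b^{(r)}=b^{(r)}\). The Bohr–Favard inequality gives \(\int\kappa_0b^{(r)}=\tilde b(0)\le K_r\), as required.
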